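# Performance Limits of Source-Seeking Vehicles with Bounded Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a vehicle with bounded actuators needs to find the minimizer of an unknown strongly convex field on $\mathbb R^d$ with condition number $\kappa$, using exact gradient measurements along its own path. For a chain of $k\ge2$ integrators, the best worst-case time over all deterministic causal controllers is $\min\{d,\sqrt\kappa\}^{1-3/(2k)}$ times the travel time to a known source, up to a factor subpolynomial in $\kappa$. For $d\ge\sqrt\kappa$ this factor is polylogarithmic, so bounded acceleration gives the exponent $\kappa^{1/8}$ and bounded snap gives $\kappa^{5/16}$. In this regime we also determine the minimal control energy up to constants. In fixed dimension the optimal time stays bounded as $\kappa\to\infty$, whereas linear time invariant (LTI) feedback obeying the same actuator bound has a time constant of order at least $\sqrt\kappa$. The exponent carries over to all LTI vehicles with identical axes, integral action and relative degree $k$, including unstable and non-minimum phase ones, and to a class of linear parameter varying (LPV) vehicles.

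## I. Introduction

A source-seeking vehicle measures the gradient of a scalar field at its own position and has to reach the minimizer. Datar and Werner [1] use integral quadratic constraints to certify exponential convergence rates for such vehicles, uniformly over the strongly convex fields with a given condition number $\kappa$. For a damped double integrator, their certified rate does not deteriorate as $\kappa$ grows.

This rate is obtained with an input that grows in proportion to the curvature of the field. Indeed, a continuous-time rate says little about speed until the actuators are limited. We therefore ask how fast *any* controller can find the source under an input bound, and what ill-conditioning then costs.

Let $y^{(k)}=v$ with $k\ge2$ and $\|v\|\le a$, and let the source lie within distance $R$. Our main result is that, for deterministic controllers and exact measurements, the optimal worst-case arrival time is

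$$T^*=(R/a)^{1/k}\,\min\{d,\sqrt\kappa\}^{\,1-\frac{3}{2k}}\;\kappa^{o(1)}. \tag{1}$$

The exponent arises as follows. With $N=\min\{d,\sqrt\kappa\}$, a field can hide of order $N$ directions, each revealed only after a displacement of order $RN^{-3/2}$ along the previous one. Momentum does not help in a direction that has just been discovered, so each discovery takes time of order $(RN^{-3/2}/a)^{1/k}$.

Attaining this bound is harder. A vehicle flying through the iterates of an accelerated method may meet a gradient too large for its actuators. Stopping at every iterate avoids this, but the resulting estimate has the exponent $1-1/k$. We nest the method inside itself, so that almost all measurements are taken in small clusters. One such construction handles high dimensions and a second one handles $d\le\sqrt\kappa$.

### Related Work

The closest lower bounds are those of Muehlebach and Jordan [2]. They consider smooth autonomous dynamics, fix the time scale by normalizing the linearization, and bound the asymptotic rate through the poles. Here the time scale is fixed by the actuator, and the controller may be nonlinear, time-varying and discontinuous.

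Oracle complexity [3], [4] counts queries regardless of where they are placed, and the minimum-time formulation in [5] counts iterations. Path length bounds for gradient methods [6] correspond to $k=1$, which we do not treat. Driving a plant through the iterates of a numerical method is standard in extremum seeking [7]. To our knowledge, neither the lower nor the upper bound in (1) was known.

We borrow several tools.

- The hard field is Nesterov's chain [4] with dead zones, as in [8]. The scale $N^{-3/2}$ also occurs for parallel and ball oracles [9], [10].
- Accelerating an inner solver is the idea of Catalyst [11]. Weighted square summability of accelerated gradients appears in [12].
- The second construction uses center-of-gravity cuts [13]. Bisection of boxes by slices is studied for squares in [14].
- The bound for LTI feedback is a gain margin argument in the spirit of [15], [16].

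### Outline

Sections II and III introduce the notation and the problem. Section IV treats integrator chains and Section V more general vehicles. Section VI revisits the vehicles of [1], and Section VII concludes. Proofs are in the Appendix.

## II. Notation

Norms are Euclidean and $(s)_+=\max\{s,0\}$. The set $\mathcal S(m,L)$ consists of the $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We write $y_*$ for the minimizer of $f$ and $f_*=f(y_*)$. Throughout, $k\ge2$ is an integer, $\kappa=L/m\ge16$, and

$$p=\frac1k,\qquad \beta=1-\frac{3p}{2},\qquad N=\min\{d,\sqrt\kappa\},\qquad \tau=(R/a)^{p}.$$

The positive constants $c,C$ may change from line to line. They depend only on $k$ unless stated otherwise.

## III. Problem Setup

The vehicle starts at rest at the origin and obeys

$$y^{(k)}(t)=v(t),\qquad y(t)\in\mathbb R^d. \tag{2}$$

This is a special case of a linear vehicle with $d$ identical axes,

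$$\dot X=A_G(t)X+B_G(t)v^T,\qquad y^T=C_GX,\qquad X(0)=0, \tag{3}$$

where $X(t)\in\mathbb R^{n_x\times d}$ and the coefficients are bounded and measurable. Let $\gamma(t,s)$ be the impulse response of one axis. For (2), $n_x=k$ and $\gamma(t,s)=(t-s)^{k-1}/(k-1)!$.

**Assumption 1:** The field belongs to $\mathcal F=\{f\in\mathcal S(m,L):\|y_*\|\le R\}$. The vehicle and the numbers $m,L,R$ are known.

A *controller* assigns to each $f\in\mathcal F$ a locally integrable input $v_f$, with trajectory $y_f$. It must be causal: if $\tilde f=f$ in a neighborhood of $y_f([0,t])$, then $v_{\tilde f}=v_f$ on $[0,t]$. This covers every well-posed deterministic feedback based on local measurements of the field.

A controller *arrives by time $T$* if $y_f(t)=y_*$ for all $t\ge T$ and all $f\in\mathcal F$. We study two quantities:

- $T^*$ is the infimum of arrival times over controllers with $\|v_f(t)\|\le a$.
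- $E^*(T)$ is the infimum of $\sup_f\int_0^T\|v_f\|^2dt$ over controllers that arrive by time $T$, with no pointwise input bound.

### Tours

A *tour* is a sequence of straight rest-to-rest moves. If their lengths are $\ell_i$, its *cost* is $\sum_i\ell_i^p$. By rescaling one fixed polynomial profile, vehicle (2) makes a move of length $\ell$ in time $c_0(\ell/a)^p$ with $\|v\|\le a$, where $c_0$ depends only on $k$. Tours of finite cost therefore take finite time. At an accumulation point of moves, the position converges and its first $k-1$ derivatives tend to zero.

Suppose that, whenever the source is known to be within distance $r$, a tour of cost at most $\Xi r^p$ brings the vehicle within $r/2$ of it. Repeating such tours and summing a geometric series gives

$$T^*\le C\,\Xi\,\tau. \tag{4}$$

**Remark 1.** Our controllers use only gradients. Differences of field values along the path are obtained by integrating $\nabla f(y)^T\dot y$.

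## IV. Theory

We begin with the obstruction, stated for the general vehicle (3).

**Lemma 1.** Let $J\ge1$ be an integer with $d\ge2(n_x+1)J$ and $\kappa\ge257J^2$, and put $\delta=R/(34J^{3/2})$. Suppose that, on every field in $\mathcal F$, a controller brings the vehicle within $R/4$ of the source at some time in $[0,T]$. Then there are $f\in\mathcal F$ and times $0=t_0<\dots<t_J\le T$ such that

$$\int_{t_{j-1}}^{t_j}|\gamma(t_j,s)|\,\|v_f(s)\|\,ds=\delta,\qquad j=1,\dots,J. \tag{5}$$

*Proof:* See Appendix.

For integrator chains this bounds the fuel, and hence every stronger norm of the input.

**Theorem 2.** Suppose that, on every field in $\mathcal F$, a controller brings vehicle (2) within $R/4$ of the source at some time in $[0,T]$. Then for some $f\in\mathcal F$,

$$\int_0^T\|v_f\|\,dt\ \ge\ c\,R\,T^{1-k}N^{k-3/2}.$$

*Proof:* See Appendix.

For the upper bound we need a notion of gradient step that is preserved under acceleration. A *$(\lambda,K)$-probe* is a rule which, started at any point $y$, makes a finite tour back to $y$ and returns $x,g\in\mathbb R^d$ and $S\ge0$ such that

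- **(P1)** $f(w)\ge f(x)+g^T(w-y)+S^2/\lambda$ for all $w\in\mathbb R^d$;
- **(P2)** $\lambda\|g\|\le S$ and $\|x-y\|\le16S$;
- **(P3)** the tour costs at most $KS^p$.

A single measurement is a $(1/(2L),0)$-probe. To see this, take

$$g=\nabla f(y),\qquad x=y-g/L,\qquad S=\|g\|/(2L), \tag{6}$$

and use convexity together with $f(x)\le f(y)-\|g\|^2/(2L)$.

**Lemma 3.** For every integer $n\ge4096$, a $(\lambda,K)$-probe yields a $(\lambda',K')$-probe with

$$\lambda'=\frac{n(n+1)}{64}\,\lambda,\qquad K'=12\,n^{\beta}K+85\,n^{1-p}.$$

*Proof:* See Appendix.

The first term of $K'$ has the desired exponent. The second, which pays for travel between the inner probes, does not. However, it is absorbed by the first once the inner probe itself contains at least $n$ measurements. The number of measurements can thus be squared at each level, and $O(\ln\ln\kappa)$ levels suffice.

**Theorem 4.** For vehicle (2) in any dimension, $T^*\le C(\ln\kappa)^7\kappa^{\beta/2}\,\tau$.

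*Proof:* See Appendix.

When $d<\sqrt\kappa$, cutting planes replace gradient steps. Under a Gaussian weight, the centroid of the localization set moves by $O(R/\sqrt d)$ per cut. Nested homotheties shrink the corresponding move of the vehicle by a further factor of about $d$, which again produces the scale $Rd^{-3/2}$.

**Theorem 5.** For vehicle (2) with $d\le\sqrt\kappa$, $T^*\le e^{C(\ln\ln\kappa)^2}d^{\beta}\,\tau$.

*Proof:* See Appendix.

We can now state the main result.

**Theorem 6.** For vehicle (2) and all $k\ge2$, $d\ge1$ and $\kappa\ge16$,

$$c\,N^{1-\frac3{2k}}\ \le\ \frac{T^*}{\tau}\ \le\ e^{C(\ln\ln\kappa)^2}N^{1-\frac3{2k}}.$$

If $d\ge\sqrt\kappa$, the factor $e^{C(\ln\ln\kappa)^2}$ can be replaced by $C(\ln\kappa)^7$.

*Proof:* With $\|v\|\le a$, Theorem 2 gives $aT^k\ge cRN^{k\beta}$. The upper bounds are Theorems 4 and 5. ∎

If energy is limited instead of the peak input, the vehicle need not stop to measure, and the logarithms disappear.

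**Theorem 7.** For vehicle (2) with $d\ge\sqrt\kappa$ and every $T>0$,

$$c\,R^2T^{1-2k}\kappa^{k-3/2}\ \le\ E^*(T)\ \le\ C\,R^2T^{1-2k}\kappa^{k-3/2}.$$

*Proof:* See Appendix.

The last two results of this section apply in particular to a single vehicle in the plane or in space. There the conditioning affects the optimal time by at most a constant, but it remains expensive for linear feedback.

**Theorem 8.** For vehicle (2), $T^*\le C_{k,d}\,\tau$, where $C_{k,d}$ depends only on $k$ and $d$.

*Proof:* See Appendix.

**Theorem 9.** Let vehicle (2) and an LTI controller with zero initial state form the loop $y=-G(s)u$, $u=\nabla f(y)$, where $G$ is scalar, real rational and strictly proper, with a pole at $0$. Suppose that on every field $\frac\mu2\|y-y_*\|^2$ in $\mathcal F$ the closed-loop poles have real part at most $-\alpha<0$ and $\|v(t)\|\le a$. Then, in every dimension,

$$1/\alpha\ \ge\ \tfrac14\sqrt\kappa\;\tau .$$

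*Proof:* See Appendix.

**Remark 2.** The polynomial growth of $T^*$ in $\kappa$ requires $d$ to grow. This happens when $y$ collects the coordinates of many vehicles or actuators with a joint cost and a shared input budget. The lower bound uses general joint fields, and we do not claim it for the structured fields of a flock.

## V. Extension to LTI and LPV Vehicles

The difficult part of the search consists of very short moves, and these depend only on the high-frequency behavior of the vehicle. Consider two classes of the form (3).

**(a)** Each axis is a minimal LTI system with a pole at $0$ and relative degree $k\ge2$. Its other poles and its zeros are arbitrary.

**(b)** The vehicle obeys $y^{(k)}=\sum_{j=1}^{k-1}\phi_j(\rho(t))y^{(j)}+\phi_0(\rho(t))v$ with $k\ge2$. The scheduling signal $\rho$ is measurable, takes values in a compact set and is available online. The scalar functions $\phi_j$ are continuous, and $\phi_0$ does not vanish.

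**Theorem 10.** Fix $a$, $R$ and a vehicle of class (a) or (b). There are constants $c,C$, independent of $d,m,L$ and of the scheduling trajectory, such that

$$c\,N^{1-\frac3{2k}}\ \le\ T^*\ \le\ e^{C(\ln\ln\kappa)^2}N^{1-\frac3{2k}}.$$

*Proof:* See Appendix.

## VI. Examples

### A. Quadrotor

A horizontal axis of a quadrotor, linearized at hover and driven by torque, is a chain of four integrators. For $d$ such axes, Theorem 6 gives $T^*/\tau=N^{5/8}\kappa^{o(1)}$, which is $\kappa^{5/16+o(1)}$ when $d\ge\sqrt\kappa$. For one quadrotor in the plane, $T^*/\tau$ is bounded by Theorem 8. An LTI architecture such as that of [1] has a time constant of at least $\tau\sqrt\kappa/4$ if it respects the torque limit.

### B. Non-minimum phase plant

The plant $5(s-1)/(s(s^2+s+25))$ of [1] has relative degree two. By Theorem 10, $T^*=\kappa^{1/8+o(1)}$ for $d\ge\sqrt\kappa$. The unstable zero does not change the exponent.

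### C. LPV generic vehicle model

The vehicle $\ddot y=-\rho(t)\dot y+v$ with $\rho(t)\in[0.8,1.2]$ is the example for which [1] finds a rate independent of the conditioning. It belongs to class (b), so again $T^*=\kappa^{1/8+o(1)}$ for $d\ge\sqrt\kappa$.

Moreover $0\le\gamma(t,s)\le t-s$, so the proof of Theorem 2 applies with $k=2$. Suppose a controller guarantees $\|y(t)-y_*\|\le MRe^{-\alpha t}$ on $\mathcal F$, and take $T=\ln(4M)/\alpha$. For $d\ge\sqrt\kappa$, its peak input on some field is at least

$$c\,R\,\alpha^2\kappa^{1/4}/\ln^2(4M).$$

A decay estimate that is uniform in both conditioning and dimension therefore requires unbounded actuation.

## VII. Conclusions and Future Work

For the vehicles considered here, the exponent of the optimal search time under an input bound is set by the relative degree alone. For integrator chains with $d\ge\sqrt\kappa$, the minimal energy is determined up to constants.

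The time bounds differ by a polylogarithmic factor for integrator chains with $d\ge\sqrt\kappa$, and by $e^{O((\ln\ln\kappa)^2)}$ in general. We have not closed these gaps. Randomized controllers and noisy gradients are not covered. Exact arrival uses infinitely many moves in finite time, so the effect of a minimal sampling period also deserves study.

## Appendix

### A. Two facts on log-concave measures

**(F1)** A half-space that contains the mean of a log-concave probability density has probability at least $1/e$ [17].

**(F2)** A Gaussian with covariance $\sigma^2I$, conditioned on a convex set with nonempty interior, has covariance at most $\sigma^2I$ [18].

Every exponential tilt of the measure in (F2) is of the same type. Its log-Laplace transform therefore has Hessian at most $\sigma^2I$. If $z$ is its mean, it follows that

$$\mathbb E\exp\big(h^T(w-z)\big)\le\exp(\sigma^2\|h\|^2/2)\qquad\text{for all }h\in\mathbb R^d. \tag{7}$$

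### B. Proofs

#### Proof of Lemma 1

*The fields.* For orthonormal vectors $e_1,\dots,e_{2J}$, chosen below, put $\xi_i=e_i^Ty$, and let $\xi_0=R/\sqrt{2J}$ be a constant. For $1\le j\le2J$ define

$$f_j(y)=\frac m2\|y\|^2+\frac{L-m}{8}\sum_{i=1}^j s_i^2,\qquad s_i=(\xi_{i-1}-\xi_i-3\delta)_+ .$$

The linear part of $y\mapsto(\xi_{i-1}-\xi_i)_i$ has norm at most $2$, so $f_j\in\mathcal S(m,L)$. At $y=\xi_0\sum_{i\le j}e_i$ all $s_i$ vanish and $f_j\le mR^2/2$. Hence at the minimizer

$$\|y_*\|\le R,\qquad \sum_i s_i^2\le\frac{4R^2}{\kappa-1}\le\frac{R^2}{64J^2}.$$

In particular $f_j\in\mathcal F$. At the minimizer of $f_{2J}$, Cauchy–Schwarz gives for every $i$

$$\xi_0-\xi_i\le6J\delta+\sqrt{2J}\,\frac{R}{8J}\le\frac{\xi_0}4+\frac{\xi_0}4. \tag{8}$$

*The directions.* Choose any unit vector $e_1$ and set $t_0=0$. Given $e_1,\dots,e_j$ and $t_0,\dots,t_{j-1}$, run the controller on $f_j$, and call the resulting signals $v_j,X_j,y_j$. Let $t_j$ be the first $t\in[t_{j-1},T]$ with

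$$\int_{t_{j-1}}^t|\gamma(t,s)|\,\|v_j(s)\|\,ds=\delta,$$

and let $t_j=T$ if there is none. If $j<2J$, choose a unit vector $e_{j+1}$ that is orthogonal to $e_1,\dots,e_j$ and satisfies $X_j(t_i)e_{j+1}=0$ for $i\le j$. This imposes at most $(n_x+1)j<d$ linear conditions.

We claim that the runs on $f_j$ and $f_{j+1}$ agree on $[0,t_j]$. Assume this for smaller indices. Let $e$ be a unit vector with $X_j(t_i)e=0$ for all $i<j$. For $1\le i\le j$ and $t\in[t_{i-1},t_i]$ we have $v_j=v_i$ on $[0,t]$, and so

$$|e^Ty_j(t)|=\Big|\int_{t_{i-1}}^t\gamma(t,s)\,e^Tv_i(s)\,ds\Big|\le\delta. \tag{9}$$

Both $e_j$ and $e_{j+1}$ are such vectors. Thus $\xi_j-\xi_{j+1}-3\delta\le-\delta$ along $y_j([0,t_j])$, and $f_{j+1}=f_j$ near this path. Causality proves the claim.

*Conclusion.* Take $f=f_{2J}$. By (9), on $[0,t_J]$ we have $|e_i^Ty_f|\le\delta\le\xi_0/24$ for the $J$ indices $i>J$. By (8), $e_i^Ty_*\ge\xi_0/2$. Hence

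$$\|y_f(t)-y_*\|\ge\tfrac{11}{24}\,\xi_0\sqrt J>R/4\qquad\text{on }[0,t_J].$$

The hypothesis forces $t_J<T$. Each of $t_1,\dots,t_J$ was therefore defined by the equality (5). ∎

#### Proof of Theorem 2

Let $J=\lfloor\min\{d/(2k+2),\sqrt{\kappa/257}\}\rfloor$.

If $J\ge1$, then $J\ge cN$. Apply Lemma 1, and put $h_j=t_j-t_{j-1}$ and $V_j=\int_{t_{j-1}}^{t_j}\|v_f\|dt$. By (5), $\delta\le h_j^{k-1}V_j$. Hölder's inequality gives

$$J\delta^{p}\le\sum_jh_j^{1-p}V_j^{p}\le T^{1-p}\Big(\int_0^T\|v_f\|dt\Big)^{p}.$$

Raise this to the power $k$ and use $J^k\delta=RJ^{k-3/2}/34$.

If $J=0$, then $N\le C$. Take $f=\frac m2\|y-y_*\|^2$ with $\|y_*\|=R$. At some $t\le T$ we have $3R/4\le\|y_f(t)\|\le T^{k-1}\int_0^T\|v_f\|dt$. ∎

#### Proof of Lemma 3

*The iteration.* Put $\omega_i=\lambda i/2$ and $W_i=\sum_{j\le i}\omega_j=\lambda i(i+1)/4$. Start with $x_0=z_0=y$. For $i=1,\dots,n$, move to $y_i$, run the given probe there to obtain $(x_i,g_i,S_i)$, and update $z_i$, where

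$$y_i=\frac{W_{i-1}x_{i-1}+\omega_iz_{i-1}}{W_i},\qquad z_i=z_{i-1}-\omega_ig_i. \tag{10}$$

Finally return to $y=y_1$.

Fix $w$ and apply (P1) at the point $(W_{i-1}x_{i-1}+\omega_iw)/W_i$. By convexity,

$$W_{i-1}f(x_{i-1})+\omega_if(w)\ge W_if(x_i)+\omega_ig_i^T(w-z_{i-1})+W_iS_i^2/\lambda .$$

We also have

$$\omega_ig_i^T(w-z_{i-1})=\tfrac12\|z_i-w\|^2-\tfrac12\|z_{i-1}-w\|^2-\tfrac12\omega_i^2\|g_i\|^2,$$

and (P2) gives $W_iS_i^2/\lambda-\frac12\omega_i^2\|g_i\|^2\ge i^2S_i^2/8$. Summing over the first $i$ steps yields

$$W_if(w)\ge W_if(x_i)+(y-z_i)^T(w-y)+\tfrac12D_i^2, \tag{11}$$

where $D_i^2=\|z_i-y\|^2+\frac14\sum_{j\le i}j^2S_j^2$.

*The output.* Let $D=\max_{1\le i\le n}D_i$, attained at $i=l$. Return

$$x=\frac{W_lx_l+W_nx_n}{W_l+W_n},\qquad g=\frac{2y-z_l-z_n}{W_l+W_n},\qquad S=\frac D8 .$$

Note that $\lambda'=W_n/16$. Adding (11) for $i=l$ and $i=n$ gives

$$f(w)\ge f(x)+g^T(w-y)+D^2/(4W_n),$$

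which is (P1) for $\lambda'$. Also $\|g\|\le2D/W_n$, so $\lambda'\|g\|\le S$.

By (10),

$$W_i(x_i-y)=\sum_{j\le i}\big[\omega_j(z_{j-1}-y)+W_j(x_j-y_j)\big].$$

Cauchy–Schwarz gives $\sum_{j\le i}W_jS_j\le\frac{\lambda(i+1)}4\sum_{j\le i}jS_j\le2W_iD/\sqrt i$. Therefore

$$\|x_i-y\|\le D\,(1+32/\sqrt i)\le33D. \tag{12}$$

Since $W_i/\sqrt i$ is increasing and $n\ge4096$, we get $\|x-y\|\le D+64D/\sqrt n\le16S$. This completes (P2).

*The cost.* We have

$$y_{i+1}-y_i=(x_i-y_i)+\frac{2}{i+2}(z_i-x_i). \tag{13}$$

By (12) and $iS_i\le2D$, this move has length at most $100D/i$. The return move has length at most $33D$. As $p\le1/2$, these moves together cost at most

$$(800S)^p\cdot3n^{1-p}\le85\,n^{1-p}S^p.$$

For the inner probes put $\chi=2p/(2-p)\le2/3$, so that $(1-\chi)(1-p/2)=\beta$. By Hölder's inequality they cost at most

$$K\sum_{i\le n}S_i^p\le K\Big(\sum_{i\le n}i^2S_i^2\Big)^{p/2}\Big(\sum_{i\le n}i^{-\chi}\Big)^{1-p/2}\le3K(16S)^pn^\beta\le12Kn^\beta S^p .$$

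This proves (P3). ∎

#### Proof of Theorem 4

Starting from (6), apply Lemma 3 successively with $n_1,\dots,n_\nu$. Write $Q_j=n_1\cdots n_j$ and $Q_0=1$. Choose the parameters as follows:

- $\nu$ is the least positive integer with $4096^{2^{\nu-1}}\ge2\cdot8^\nu\sqrt\kappa$;
- $n_1=4096$, and $n_j=Q_{j-1}$ for $1<j<\nu$;
- if $\nu>1$, then $n_\nu=\max\{4096,\lceil2\cdot8^\nu\sqrt\kappa/Q_{\nu-1}\rceil\}$.

Then $n_j\le Q_{j-1}$ for $j\ge2$. Minimality of $\nu$ gives $2^\nu\le C\ln\kappa$ and

$$2\cdot8^\nu\sqrt\kappa\le Q_\nu\le1024\cdot8^\nu\sqrt\kappa .$$

The final probe satisfies $\lambda_\nu\ge Q_\nu^2/(2L\cdot64^\nu)\ge2/m$. The cost constants obey

$$\frac{K_j}{Q_j^\beta}=12\,\frac{K_{j-1}}{Q_{j-1}^\beta}+85\,\frac{n_j^{p/2}}{Q_{j-1}^\beta}.$$

Since $p/2\le\beta$, the last term is at most $85$ for $j\ge2$. It is at most $680$ for $j=1$. Hence

$$K_\nu\le C\,12^\nu Q_\nu^\beta\le C\,96^\nu\kappa^{\beta/2}\le C(\ln\kappa)^7\kappa^{\beta/2}.$$

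Run this probe from a point $y$ with $\|y-y_*\|\le r$. Property (P1) at $w=y_*$, together with (P2), gives

$$\tfrac m2\|x-y_*\|^2\le f(x)-f_*\le\frac{Sr-S^2}{\lambda_\nu}\le\frac{mr^2}8 .$$

Thus $S\le r$ and $\|x-y_*\|\le r/2$. The probe followed by a move to $x$ costs at most $(K_\nu+2)r^p$, and (4) applies.

We record a bound for later use. The moves made by a probe itself have length at most $800S$, and its inner probes have $S_i\le16S$. So every move of this controller has length at most $800\cdot16^\nu R\le CR\ln^4\kappa$. ∎

#### Proof of Theorem 5

By Theorem 4 we may assume that $\kappa$ exceeds any fixed constant. By (4) and translation, it suffices to construct a tour from the origin that ends within $R/2$ of the source and costs at most $e^{C(\ln\ln\kappa)^2}d^\beta R^p$.

*Localization.* Let $\mathcal B$ be the ball of radius $2R$ about the origin, and let $\mathcal U\subset\mathcal B$ be the ball of radius $R/\kappa$ about $y_*$. With $\epsilon=mR^2/\kappa$ we have $f\le f_*+\epsilon$ on $\mathcal U$. Let $\pi$ be the centered Gaussian measure with covariance $\sigma^2I$, where $\sigma=R/\sqrt d$.

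The controller maintains a convex set $\mathcal K$, initially $\mathcal B$, and the mean $z$ of $\pi$ conditioned on $\mathcal K$. A *cut* intersects $\mathcal K$ with a half-space whose boundary contains $z$. By (F1), a cut multiplies $\pi(\mathcal K)$ by a factor in $[1/e,\,1-1/e]$.

If $s$ cuts change $z$ into $z'$, then (7) and Jensen's inequality give $h^T(z'-z)\le s+\sigma^2\|h\|^2/2$ for all $h$. Hence

$$\|z'-z\|\le\sigma\sqrt{2s}. \tag{14}$$

Comparing volumes and densities gives $\pi(\mathcal U)/\pi(\mathcal B)\ge(2e^2\kappa)^{-d}\ge\kappa^{-2d}$. Let $Q$ be the power of two in $[5d\ln\kappa,\,10d\ln\kappa)$. Since $(1-1/e)^Q<\kappa^{-2d}$, it is impossible to make $Q$ cuts that all retain $\mathcal U$.

Put $Q_0=1$ and $Q_j=\min\{2Q_{j-1}^2,Q\}$, and let $\nu$ be the first index with $Q_\nu=Q$. Then $n_j=Q_j/Q_{j-1}\ge2$ is an integer for $1\le j\le\nu$, and $\nu\le C\ln\ln\kappa$. Put $\Lambda=\lceil\ln(9\kappa^2)\rceil$.

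*The procedures.* We define $\Pi_j(F)$ for functions of the form

$$F(w)=\frac{f(b+\vartheta w)-\zeta}{\vartheta},\qquad 0<\vartheta\le1,\qquad b+\vartheta\mathcal B\subset\mathcal B .$$

Such an $F$ is convex and $3LR$-Lipschitz on $\mathcal B$. Inside a procedure, positions and costs refer to the coordinate $w$, the physical position being $b+\vartheta w$. Each procedure starts at the current $z$ and finishes by moving to the updated $z$. It either returns a point or fails.

The procedure $\Pi_0(F)$ returns $z$ if $F(z)\le0$. Otherwise it fails, after cutting with $\{w:\nabla F(z)^T(w-z)\le0\}$ if $\nabla F(z)\ne0$.

For $j\ge1$, the procedure $\Pi_j(F)$ sets $\theta=1/n_j$, $x=z$ and $\varphi=F(z)$. It then repeats the following steps.

1. If $\varphi\le j\epsilon$, return $x$.
2. If this run has made at least $Q_j$ cuts, or has made $n_j(\Lambda+1)$ calls, fail.
3. Move to $(1-\theta)x+\theta z$ and call $\Pi_{j-1}(F')$, where
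$$F'(w)=\frac{F((1-\theta)x+\theta w)-(1-\theta)\varphi}{\theta}.$$
4. If the call returns $w$, replace $x$ by $(1-\theta)x+\theta w$ and $\varphi$ by $(1-\theta)\varphi+\theta(j-1)\epsilon$.

*Correctness.* We prove three statements by induction on $j$.

- **(i)** A returned point satisfies $F\le j\epsilon$ and lies in the convex hull of the values taken by $z$ during the run.
- **(ii)** The run makes at most $2Q_j$ cuts.
- **(iii)** If $F\le0$ on $\mathcal U$, then every cut retains $\mathcal U$, and a failed run makes at least $Q_j$ cuts.

For $j=0$, (i) and (ii) are immediate. For (iii), if $F(z)>0$ then $\nabla F(z)^T(w-z)\le F(w)-F(z)<0$ on $\mathcal U$.

Let $j\ge1$. By (i) for $j-1$, step 4 preserves the inequality $F(x)\le\varphi$ and keeps $x$ in the stated hull. In particular $x\in\mathcal B$, so $F'$ has the required form. This proves (i). By step 2, the number of cuts is at most $Q_j+2Q_{j-1}\le2Q_j$, which is (ii).

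For (iii), convexity and $F(x)\le\varphi$ give $F'\le F$. So the hypothesis passes to every call. Initially $\varphi\le F(y_*)+9LR^2\le9\kappa^2\epsilon$. Each successful call multiplies $\varphi-(j-1)\epsilon$ by $1-\theta$, so $n_j\Lambda$ successes lead to a return. A run that fails after $n_j(\Lambda+1)$ calls therefore contains at least $n_j$ failed calls, and hence at least $n_jQ_{j-1}=Q_j$ cuts. This proves (iii).

*The cost.* By (ii) and (14), the hull in (i) has diameter at most $\Delta_j=2\sigma\sqrt{Q_j}$. The move in step 3 is caused only by the preceding update of $x$, so its length is at most $\theta\Delta_j$. The final move has length at most $\Delta_j$. The worst-case cost $\Gamma_j$ of $\Pi_j$ thus satisfies $\Gamma_0\le2\sigma^p$ and

$$\Gamma_j\le n_j(\Lambda+1)\theta^p(\Gamma_{j-1}+\Delta_j^p)+\Delta_j^p\le(\Lambda+2)\,n_j^{1-p}(\Gamma_{j-1}+\Delta_j^p).$$

Since $Q_j\le2Q_{j-1}^2$ and $p\le1/2$, we have $\Delta_j^p\le2\sigma^pQ_{j-1}^{1-p}$. Induction gives

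$$\Gamma_\nu\le2(2\Lambda+4)^\nu\sigma^pQ^{1-p}\le e^{C(\ln\ln\kappa)^2}d^\beta R^p .$$

*The level.* Run $\Pi_\nu(f-\zeta)$ from the origin with $\mathcal K=\mathcal B$. If it returns $x$, then $f(x)\le\zeta+\nu\epsilon$. If it fails, then $f_*>\zeta-\epsilon$, because otherwise (iii) would give $Q$ cuts retaining $\mathcal U$.

Bisect $\zeta$ over the interval $[f(0)-LR^2/2,\,f(0)]$, which contains $f_*$. Before each run, reset $\mathcal K$ and return to the origin. After $\lceil2\log_2\kappa\rceil$ runs the interval has length at most $\epsilon$, and we know a point $x\in\mathcal B$ with $f(x)-f_*\le(\nu+2)\epsilon$. For large $\kappa$,

$$\|x-y_*\|^2\le2(\nu+2)R^2/\kappa\le R^2/4 .$$

Moving to $x$ completes a tour of the required cost. All its moves have length at most $4R$. ∎

#### Proof of Theorem 7

The lower bound follows from Theorem 2 and Cauchy–Schwarz.

For the upper bound, consider (10) with the probe (6), $y=0$ and $n=\lceil6\sqrt\kappa\rceil$. Formulas (11)–(13) hold for every $n$. At $w=y_*$, (11) gives

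$$W_i(f(x_i)-f_*)\le D_iR-\tfrac12D_i^2 .$$

Hence $D\le2R$ and $\|x_n-y_*\|^2\le R^2/(mW_n)\le R^2/4$.

Put $q_i=\frac2{i+2}(z_i-x_i)$. Then $q_0=0$, and $\|q_i\|\le CR/(i+1)$ by (12). From (10),

$$q_i=\frac{i-1}{i+2}\,q_{i-1}-\frac2{i+2}\,(\omega_ig_i+x_i-y_i).$$

With $\varepsilon_i=S_i+R/i^2$ it follows that $\|q_i-q_{i-1}\|\le C\varepsilon_i$ and $\sum_ii^2\varepsilon_i^2\le CR^2$.

Fix $h>0$ and put $h_i=h\,(n/i)^{2/(2k-1)}$. The vehicle passes through $y_i$ with velocity $q_{i-1}/h_i$ and with zero derivatives of orders $2,\dots,k-1$. It travels from $y_i$ to $y_{i+1}$ in time $h_i$ along the Hermite polynomial of degree $2k-1$ with these end conditions. All data for this segment are known on reaching $y_i$.

Rescale the segment to $s\in[0,1]$ and subtract $y_i+sq_{i-1}$. Since $k\ge2$, the subtraction does not change the $k$-th derivative. The remaining initial data vanish, and the terminal position and velocity are

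$$q_i-q_{i-1}+x_i-y_i\qquad\text{and}\qquad(h_i/h_{i+1})\,q_i-q_{i-1}.$$

Both have norm at most $C\varepsilon_i$. The segments therefore use energy at most

$$C\sum_ih_i^{1-2k}\varepsilon_i^2=Ch^{1-2k}n^{-2}\sum_ii^2\varepsilon_i^2\le CR^2h^{1-2k}n^{-2},$$

and they last at most $3nh$. One more Hermite segment of duration $nh$ brings the vehicle to rest at $x_n$, with energy at most $CR^2(nh)^{1-2k}$.

With $h=T_0/(4n)$, this stage halves the distance bound within time $T_0$ and uses energy at most $CR^2T_0^{1-2k}\kappa^{k-3/2}$. Run stages $l=0,1,\dots$ with radius $2^{-l}R$ and time $2^{-l/(2k-1)}T_0$. Both the times and the energies form convergent geometric series. Taking $T_0=cT$ finishes the proof. ∎

#### Proof of Theorem 8

Consider an axis-parallel box with $j$ nondegenerate sides, each of length at most $s$. We show that, from any point of the box, the minimizer of $f$ over the box can be reached at cost $C_js^p$. For $j=0$ take $C_0=0$.

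For $j\ge1$, choose a nondegenerate coordinate $i$ and move to the central slice orthogonal to it. By induction, reach the minimizer $w$ over that slice. Optimality of $w$ on the slice and convexity give

$$f(x)\ge f(w)+\partial_if(w)\,(x_i-w_i)$$

for all $x$ in the box. So the sign of $\partial_if(w)$ identifies a closed half of the box that contains the minimizer. If $\partial_if(w)=0$, either half does. Keep that half.

Doing this for all $j$ coordinates halves $s$ at cost at most $j(1+C_{j-1})s^p$. Repeating indefinitely reaches the minimizer, with

$$C_j=\frac{j(1+C_{j-1})}{1-2^{-p}}.$$

Apply this to the box $[-R,R]^d$. ∎

#### Proof of Theorem 9

Write $G=N_G/D_G$ with coprime polynomials, so that $D_G(0)=0$. Put

$$Z=\frac{D_G+LN_G}{D_G+mN_G}.$$

Then $Z$ is holomorphic in $\operatorname{Re}s>-\alpha$ and $Z(0)=\kappa$. If $Z(s)=-t\le0$ in this half-plane, then $s$ is a closed-loop pole for $\mu=(L+tm)/(1+t)\in[m,L]$, which is excluded. Thus $\operatorname{Re}\sqrt Z$ is a positive harmonic function there.

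For $\mu=L$ and $\|y_*\|=R$, the Laplace transform of $y$ is $H(s)y_*/s$, where $H=LG/(1+LG)$. From $\|y(t)\|\le at^k/k!$ we obtain $|H(s)|\le(\tau s)^{-k}$ for real $s>0$. At $s_0=2^p/\tau$ this gives

$$1/Z(s_0)=1-(1-1/\kappa)H(s_0)\ge\tfrac12 .$$

Harnack's inequality for the half-plane yields

$$\sqrt\kappa\le\frac{s_0+\alpha}{\alpha}\sqrt{Z(s_0)}\le\sqrt2\,(1+s_0/\alpha).$$

Hence $1/\alpha\ge2^{-p}\tau(\sqrt{\kappa/2}-1)$. For $\kappa\ge16$ this is at least $\tau\sqrt\kappa/4$. ∎

#### Proof of Theorem 10

In this proof, constants may depend on the vehicle, $a$ and $R$.

*Lower bound.* In both classes, $|\gamma(t,s)|\le C(t-s)^{k-1}$ for $0\le t-s\le1$. Indeed, the derivatives of the impulse response of order below $k-1$ start at zero, and the state stays bounded for a unit of time.

Take the largest $J$ allowed in Lemma 1. By (5), each interval has length at least $\min\{1,c\delta^p\}$. Thus $T^*\ge cJ^\beta\ge cN^\beta$. If no $J\ge1$ is allowed, then $N\le C$, and a source at distance $R$ gives $T^*\ge c$.

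*Upper bound.* Take the tour from Theorem 4 if $d\ge\sqrt\kappa$, and from Theorem 5 otherwise. Fix a small $\epsilon_0>0$. Split each move of length $\ell$ into $\lceil\ell/\epsilon_0\rceil$ equal rest-to-rest pieces, and execute them with $\|y^{(k)}\|\le\epsilon_0$. Each piece lasts at most $c_0$, and the whole move lasts at most $C(\ell^p+\ell)$.

Since $\ell\le C\ln^4\kappa$, the total duration is at most $C\ln^4\kappa$ times the cost of the tour. This is within the claimed bound. It remains to realize the motion with $\|v\|\le a$.

In class (b), the derivatives $\dot y,\dots,y^{(k)}$ have norm at most $C\epsilon_0$. Solving the vehicle equation for $v$ gives $\|v\|\le C\epsilon_0$.

In class (a), minimality and the pole at $0$ provide $\eta_*$ with $A_G\eta_*=0$ and $C_G\eta_*=1$. So $X=\eta_*y_0^T$ is an equilibrium at position $y_0$. We work in rounds, each starting at such an equilibrium.

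Within a round, the feedback

$$v^T=(C_GA_G^{k-1}B_G)^{-1}\big(\bar v^T-C_GA_G^kX\big)$$

gives $y^{(k)}=\bar v$. Execute pieces until a unit of time has elapsed and the current piece is complete, or until the tour ends. This takes at most $1+c_0$. The deviation $X-\eta_*y_0^T$ obeys a fixed LTI system with zero initial state and input $\|\bar v\|\le\epsilon_0$. Its Frobenius norm and $\|v\|$ are therefore at most $C\epsilon_0$, with $C$ independent of $d$.

End the round by steering in unit time to the equilibrium at the position just reached, using the controllability Gramian of one axis. This also needs only $\|v\|\le C\epsilon_0$. These corrections at most double the total duration and add one more unit of time.

In both classes, choose $\epsilon_0$ with $C\epsilon_0\le a$. ∎

## References

[1] A. Datar and H. Werner, "Robust performance analysis of source-seeking dynamics with integral quadratic constraints," arXiv preprint, October 2021.

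[2] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546, 2020.

[3] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[5] L. Mudrik, I. Kaminer, and P. P. Khargonekar, "First-order optimization as minimum-time control," arXiv:2608.13915, 2026.

[6] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089, 2019.

[7] A. R. Teel and D. Popović, "Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming," in *American Control Conference*, 2001.

[8] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[9] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, 1994.

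[10] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *NeurIPS*, 2020.

[11] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *NeurIPS*, 2015.

[12] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Mathematical Programming*, vol. 195, 2022.

[13] A. Y. Levin, "On an algorithm for the minimization of convex functions," *Soviet Mathematics Doklady*, vol. 6, 1965; D. J. Newman, "Location of the maximum on unimodal surfaces," *Journal of the ACM*, vol. 12, 1965.

[14] D. A. Pasechnyuk and F. S. Stonyakin, "One method for minimization a convex Lipschitz-continuous function of two variables on a fixed square," *Computer Research and Modeling*, vol. 11, 2019.

[15] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *International Journal of Control*, vol. 32, 1980.

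[16] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[18] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, 1976.
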